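# Multi-way Compression to Side Õ(√F) Preserves the Rank-F Fit of Every Three-way Tensor, up to γF Slabs per Mode

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-way compressed sensing fits a low-rank model to a small, randomly compressed tensor. Its identifiability guarantees assume that the uncompressed tensor follows the model. We prove a converse that assumes nothing about the data. Fix ε, γ ∈ (0,1), let F be large, and compress each mode of an arbitrary real three-way tensor to length O(√F log²F) with a Gaussian matrix. With high probability, the squared error of the best rank-F fit to the compressed tensor is at most 1+ε times that of the original. It is also at least 1−ε times that of the original once γF directions per mode are discarded. Discarding cannot be avoided in general. If the unfoldings have stable rank Ω(F), nothing need be discarded, and the error is preserved to within ε times the energy of the tensor. The compressed tensor has O(F^{3/2} log⁶F) entries, whereas existing sketching arguments, which discard nothing, use order F³. The exponent 3/2 is optimal for fitting in the compressed domain: under any linear compression to at most ⌊F/2⌋^{3/2} numbers, all data admit an exact rank-F fit.**

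Keywords: Compressed sensing, tensor decomposition, CANDECOMP / PARAFAC, sketching, model validation

## I. Introduction

A tensor that is too big to decompose can be compressed mode by mode and decomposed afterwards. Sidiropoulos and Kyrillidis [1] showed that sparse loadings of a low-rank tensor remain identifiable under such compression, and [2] treated dense loadings using several compressed replicas. For a rank-$F$ tensor with full column rank loadings, the compressed loadings are generic. Generic uniqueness [3] then allows all three compressed modes to have length of order $\sqrt F$. These results, like the recovery guarantees in [4], start from the premise that the big tensor has low rank.

A user who sees only the compressed tensor faces the opposite question: *if a rank-$F$ model fits the compressed data, does a rank-$F$ model fit the original data?* The dependence of multi-way compressed sensing on a correct rank estimate was pointed out in [5]. The difficulty is that the fitted loadings depend on the compression matrices. They have as many free parameters as it takes to compress an $F\times F\times F$ tensor, and they may be non-unique and arbitrarily ill-conditioned. A good fit could therefore be an artifact of the compression.

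We bound this effect for every three-way tensor. After Gaussian compression to side $L$, the fit can be matched on the original tensor, with the same rank and nearly the same error, outside $s$ directions per mode. It suffices that $Ls\gtrsim F^{3/2}$ and $\sqrt F\lesssim s\le F$, up to logarithms and powers of the accuracy (Theorem 1). For tensors without dominant directions, the exceptional directions can be dropped from the statement at a small additive cost (Theorem 2). Finally, fitting in the compressed domain is vacuous below order $F^{3/2}$ measurements, whatever linear compression is used (Theorem 3).

The closest earlier guarantee for arbitrary data comes from projection-cost preserving sketches [6]; see [7], [8] for sketching in tensor approximation. Applied one mode at a time, these preserve the rank-$F$ error at side $O(F/\varepsilon^2)$, with no exceptional directions. For matrices that side length is optimal [9]. We know of no earlier guarantee on the fitting error of arbitrary tensors at side near $\sqrt F$. Work on random restrictions of high-rank tensors [10] concerns exact rank and keeps a constant fraction of the coordinates.

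Our proof describes each fit through a second, smaller compression that is used only in the analysis. Describing a solution through a small subsample is an idea from property testing [11]. To make the second compression faithful, we first reduce the weight of a few directions. This is a two-sided matrix version of the leverage score reweighting in [12], obtained from a log-determinant potential as in operator scaling [13].

**Notation:** All arrays are real, and tensors are calligraphic. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_2$ is the spectral norm, and $\mathbf I$ is an identity matrix. $\mathcal Z[A,B,C]$ is $\mathcal Z$ multiplied by $A,B,C$ in its three modes, $\mathcal Z_{(j)}$ is its mode-$j$ unfolding, and $\mathcal Z(u):=\sum_i u(i)\mathcal Z(i,:,:)$. Projectors are orthogonal, and the corank of a projector is the dimension of its kernel. A standard Gaussian matrix has i.i.d. $N(0,1)$ entries. Constants $c,c_0,c_1,c_2$ are absolute.

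## II. Tensor decomposition preliminaries

**Models:** Fix an $F\times F\times F$ core $\mathcal G$, $F\ge2$, with slabs $\mathcal G_f:=\mathcal G(f,:,:)$. A *model tensor* is any $\mathcal T=\mathcal G[A,B,C]$, so that

$$\mathcal T(u)=\sum_{f=1}^F (A^Tu)_f\,B\mathcal G_fC^T .$$

The diagonal core with unit entries gives PARAFAC, that is, all tensors of rank at most $F$. Other cores give block term and tensor ring models. Theorems 1 and 2 hold for every fixed core, with the same constants.

**Fitting error:** Define

$$e(\mathcal Z;s_1,s_2,s_3):=\inf\big\|(\mathcal Z-\mathcal T)[P_1,P_2,P_3]\big\|^2,$$

where $\mathcal T$ ranges over model tensors and $P_j$ over projectors of corank at most $s_j$. Equivalently, the model may be supplemented by $s_j$ *slabs* in mode $j$, each the outer product of a mode-$j$ vector with a matrix. The ordinary fitting error is $e(\mathcal Z):=e(\mathcal Z;0,0,0)$. The infimum need not be attained [14].

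**Compression:** As in [1], an $I\times J\times K$ tensor $\mathcal X$ is compressed to the $L\times M\times N$ tensor

$$\mathcal Y=\mathcal X[U^T,V^T,W^T].$$

Here $U,V,W$ are independent, with i.i.d. centered Gaussian entries of variance $1/L$, $1/M$, $1/N$, respectively.

**Standard facts:** We use the following.

- **(F1)** Let $G$ be $r\times n$ standard Gaussian. Each of the events $\|G\|_2>\sqrt n+\sqrt r+x$ and $\sigma_r(G)<\sqrt n-\sqrt r-x$ has probability at most $e^{-x^2/2}$ [15]. Also, $\mathbb E\|AG\|_2\le\|A\|+\sqrt n\|A\|_2$ [16].
- **(F2)** For i.i.d. symmetric $F\times F$ matrices $E_1,\dots,E_t$, one has $\mathbb E\operatorname{tr}\exp(\sum_iE_i)\le F\,\|\mathbb E\exp E_1\|_2^t$ [17].
- **(F3)** Any $\ell$ real polynomials of degree at most $d$ in $q$ variables realize at most $(8ed\ell)^q$ sign vectors in $\{-,0,+\}^\ell$ [18], [19].
- **(F4)** The entrywise product of positive definite matrices satisfies $\det(D*D')\ge\det D\det D'$ [20].

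## III. Results

Our main result is the following.

**Theorem 1:** There is a constant $c_0$ with the following property. Let $0<\varepsilon<1$, let $s$ be an integer, and suppose that

$$c_0\,\varepsilon^{-4}\sqrt F\log F\le s\le F,\qquad \min(L,M,N)\ge c_0\,\varepsilon^{-5}\,\frac{F^{3/2}\log^2F}{s}.$$

Then, for every fixed three-way tensor $\mathcal X$, with probability at least $1-e^{-\sqrt F}$,

$$(1-\varepsilon)\,e(\mathcal X;s,s,s)\ \le\ e(\mathcal Y)\ \le\ (1+\varepsilon)\,e(\mathcal X).$$

Taking $s=\lfloor\gamma F\rfloor$, with $F$ large enough in terms of $\varepsilon$ and $\gamma$, gives side $O(\varepsilon^{-5}\gamma^{-1}\sqrt F\log^2F)$. This does not depend on $I,J,K$.

The proof uses five lemmas. Call a finite family of matrices $\{E_a\}$ *flat* if

$$\sum_aE_aE_a^T\preceq\sqrt F\,\mathbf I\qquad\text{and}\qquad\sum_aE_a^TE_a\preceq\sqrt F\,\mathbf I .$$

The first lemma shows that flat families tolerate compression to side about $\sqrt F$.

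**Lemma 1:** Let $G_2,G_3$ be independent standard Gaussian matrices with $t$ columns, and put $\Phi S:=G_2^TSG_3/t$.

(i) For any matrices $S,S'$, the variable $\langle\Phi S,\Phi S'\rangle$ has mean $\langle S,S'\rangle$ and variance at most

$$\frac2t\big(\|S'S^T\|^2+\|S^TS'\|^2\big)+\frac4{t^2}\|S\|^2\|S'\|^2 .$$

(ii) Let $Q_1,\dots,Q_F$ be orthonormal and flat, and let $t\ge c\sqrt F\log F$ for a large enough $c$. With probability at least $0.97$, every $S$ in their span satisfies $\|\Phi S\|^2\ge\|S\|^2/4$.

*Proof:* (i) Put $\alpha=G_2G_2^T/t-\mathbf I$ and $\beta=G_3G_3^T/t-\mathbf I$. Then

$$\langle\Phi S,\Phi S'\rangle-\langle S,S'\rangle=\operatorname{tr}(\alpha S'S^T)+\operatorname{tr}(\beta S^TS')+\operatorname{tr}(S^T\alpha S'\beta),$$

and the three terms are centered and uncorrelated. For fixed $E$ we have $\mathbb E(\operatorname{tr}\alpha E)^2\le2\|E\|^2/t$, and likewise for $\beta$. This bounds the first two terms. For the third, apply it to $\beta$, and then to each entry of $S^T\alpha S'$.

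(ii) We first treat one side. Let $E_1,\dots,E_F$ be orthonormal with $\sum_fE_f^TE_f\preceq\nu\mathbf I$, where $\nu\ge1$. Let $A_i$ be the matrix whose $f$-th row is $E_f(i,:)$. Then $\sum_iA_iA_i^T=\mathbf I$ and $\sum_iA_i^TA_i\preceq\nu\mathbf I$.

The Gram matrix of $\{G_2^TE_f/\sqrt t\}$ is an average of $t$ independent copies of $\Upsilon=(\sum_ig_iA_i)(\sum_ig_iA_i)^T$, where the $g_i$ are i.i.d. $N(0,1)$. We have $\mathbb E\Upsilon=\mathbf I$ and

$$\mathbb E\Upsilon^2=\mathbf I+\sum_{i,j}A_iA_j^TA_jA_i^T+\sum_{i,j}A_iA_j^TA_iA_j^T\preceq3\nu\mathbf I .$$

Indeed, at a unit vector $x$ the first sum has quadratic form $\sum\|A_jA_i^Tx\|^2\le\nu$. The second has quadratic form $\sum\langle A_jA_i^Tx,A_iA_j^Tx\rangle$, which is no larger by Cauchy–Schwarz.

Since $\Upsilon\succeq0$, it follows that $\mathbb Ee^{-y\Upsilon}\preceq(1-y+3\nu y^2/2)\mathbf I$ for $y>0$. Apply (F2) and Markov's inequality with $y=1/(6\nu)$. The Gram matrix is then $\succeq\mathbf I/2$, except with probability $Fe^{-t/(24\nu)}$.

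Use this for the $Q_f$ with $\nu=\sqrt F$, and put $Q_f'=G_2^TQ_f/\sqrt t$. By (F1) with $A=(\sum_fQ_fQ_f^T)^{1/2}$ and Markov's inequality, $\|\sum_fQ_f'Q_f'^T\|_2\le4\cdot10^4\sqrt F$ with probability at least $0.99$. When their Gram matrix is $\succeq\mathbf I/2$, orthonormalizing the $Q_f'$ at most doubles this bound. Now apply the one-sided statement to the transposes of the orthonormalized matrices, with $G_3$ and $\nu=8\cdot10^4\sqrt F$. ■

The second compression will depend on the fit. The next lemma lets us realize it inside a compression that does not.

**Lemma 2:** Let $0\preceq D\preceq\mathbf I$, $\operatorname{rank}(\mathbf I-D)\le p$, and $t\le p$. Standard Gaussian matrices $G$ and $\Omega$, with $t$ and $16p$ columns, can be coupled so that $D^{1/2}G=\Omega\Gamma$ for some $\Gamma$, with probability at least $1-2e^{-p/8}$.

*Proof:* By rotational invariance, assume $D=\operatorname{diag}(D',\mathbf I)$ with $D'$ of size at most $p$. Split the rows of $\Omega$ accordingly into $\Omega',\Omega''$, and draw the top block $G'$ of $G$ independently of $\Omega$. By (F1), with the stated probability, $\|G'\|_2\le\frac52\sqrt p\le\sigma_{\min}(\Omega')$.

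On this event $\Gamma_0:=\Omega'^{\dagger}D'^{1/2}G'$ has spectral norm at most one. Choose a matrix $O$, depending only on $\Omega'$, with $t$ orthonormal columns in $\ker\Omega'$, and put

$$\Gamma=\Gamma_0+O(\mathbf I-\Gamma_0^T\Gamma_0)^{1/2}.$$

Then $\Gamma^T\Gamma=\mathbf I$ and $\Omega'\Gamma=D'^{1/2}G'$. Off the event, put $\Gamma=O$. In both cases $\Omega''\Gamma$ is standard Gaussian conditionally on $(\Omega',G')$, and we take it as the bottom block of $G$. ■

For Lemmas 3–5, fix $0<\varepsilon\le1/100$, put

$$k=\lceil2\sqrt F\rceil,\qquad t=\lceil c_1\varepsilon^{-1}\sqrt F\log F\rceil,$$

and let $m$ be a real number with

$$c_2\,\varepsilon^{-3}\Big(\frac{tF}{L}+k\Big)\log F\ \le\ m\ \le\ F. \tag{1}$$

We choose $c_1$ large, and then $c_2$ large relative to $c_1$. Condition (1) implies that $F$ is large, that $c_1\varepsilon^{-2}\le t\le F$, and that $L\ge2k/\varepsilon$.

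Fix a tensor $\mathcal Z$ whose first mode has length $I$, and matrices $\Omega_2,\Omega_3$ with $32F$ columns. Let the parameter $\theta$ consist of $\Gamma_2,\Gamma_3\in\mathbb R^{32F\times t}$, $\hat B,\hat C\in\mathbb R^{t\times F}$, and $\hat b_f,\hat c_f\in\mathbb R^t$ for $f\le F$. Call $\theta$ *admissible* if the matrices $\hat S_f=\hat B\mathcal G_f\hat C^T+\hat b_f\hat c_f^T$ are linearly independent. Define positive semidefinite matrices $H_\theta$ and $\Lambda_\theta$ by

$$u^TH_\theta u=\operatorname{dist}^2\!\big(\Gamma_2^T\Omega_2^T\mathcal Z(u)\Omega_3\Gamma_3,\ \operatorname{span}\{\hat S_f\}\big),\qquad\Lambda_\theta=H_\theta(\mathbf I+H_\theta)^{-1}.$$

This family has only $68tF$ parameters, far fewer than the $LF$ entries of one compressed loading matrix.

**Lemma 3:** With probability at least $1-2e^{-L}$ over $U$, every admissible $\theta$ and every $L\times L$ projector $P$ of corank $2k$ satisfy

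$$\operatorname{tr}(PU^T\Lambda_\theta U)\ge(1-2\varepsilon)\operatorname{tr}\Lambda_\theta-\varepsilon^2m. \tag{2}$$

*Proof:* All $H_\theta$ vanish on the kernel of $u\mapsto\Omega_2^T\mathcal Z(u)\Omega_3$. Restricting to its orthogonal complement, we may assume $I\le n:=(32F)^2$. Put $\delta=1/(10n)$.

Form the Gram matrix of the $I$ matrices $\Gamma_2^T\Omega_2^T\mathcal Z(i,:,:)\Omega_3\Gamma_3$ followed by the $\hat S_f$, and add $\mathbf I$ to its leading $I\times I$ block. The result is positive definite, and its entries have degree at most four in $\theta$. The leading block of its inverse is $(\mathbf I+H_\theta)^{-1}=\mathbf I-\Lambda_\theta$. By Cramer's rule, the entries of $\Lambda_\theta$ are ratios of polynomials of degree at most $4(n+F)$, with a common positive denominator.

These entries lie in $[-1,1]$. Their positions relative to a grid of mesh $\delta/n$ are determined by the signs of $F^{O(1)}$ polynomials of that degree. By (F3), the family $\{\Lambda_\theta\}$ has a $\delta$-net in spectral norm of size $\exp(O(tF\log F))$. (See [21] for general covering bounds of this kind.) A volume bound on $L\times2k$ orthonormal frames gives a $\delta$-net of the projectors of size $\exp(O(kL\log F))$.

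For a fixed pair $(\Lambda,P)$, the variable $\zeta=L\operatorname{tr}(PU^T\Lambda U)$ is a weighted sum of independent $\chi_1^2$ variables. The weights lie in $[0,1]$ and sum to $\bar\zeta=(L-2k)\operatorname{tr}\Lambda$. Hence $\mathbb Ee^{-\varepsilon\zeta}\le e^{-\varepsilon(1-\varepsilon)\bar\zeta}$, and

$$\Pr\big(\zeta\le(1-\varepsilon)\bar\zeta-x/\varepsilon\big)\le e^{-x}.$$

With a suitable $x=O((tF+kL)\log F)$, the union of these events over both nets has probability at most $e^{-L}$.

Also, $\|U\|^2\le5n$ except with probability $e^{-L}$. Passing to the nearest net points then changes $\operatorname{tr}(PU^T\Lambda_\theta U)$ by at most $2\delta\|U\|^2\le1$, and $\operatorname{tr}\Lambda_\theta$ by at most one. Therefore

$$\operatorname{tr}(PU^T\Lambda_\theta U)\ge(1-2\varepsilon)\operatorname{tr}\Lambda_\theta-2-\frac{x}{\varepsilon L},$$

and (1) gives (2). ■

We next make an arbitrary fit flat. Let $\mathcal Z$ be $I\times J\times K$, and let loadings $B,C$ and projectors $P_2,P_3$ be given. Append $F$ new coordinates to each of modes 2 and 3. On the new coordinates, extend $\mathcal Z,B,C$ by zero and $P_2,P_3$ by the identity. For $\xi>0$ put

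$$S_f=B\mathcal G_fC^T+\xi\,\mathbf e_{J+f}\mathbf e_{K+f}^T,$$

where $\mathbf e_i$ is a coordinate vector. This perturbation serves to keep the minimization below nondegenerate.

A *weight* in mode $j\in\{2,3\}$ is a matrix $0\preceq D_j\preceq P_j$ that is positive definite on the range of $P_j$. Its determinant is taken on that range. Given weights and $\tau>0$, define the following objects.

- $\{Q_f\}$ is an orthonormal basis of $\operatorname{span}\{D_2^{1/2}S_fD_3^{1/2}\}$.
- $\rho(u)$ is the component of $D_2^{1/2}\mathcal Z(u)D_3^{1/2}$ orthogonal to that span.
- $H$ is the symmetric matrix with $u^THu=\|\rho(u)\|^2$.
- $R_i=\rho\big((H+\tau\mathbf I)^{-1/2}\mathbf e_i\big)$ for $i\le I$.

The Gram matrix of the $R_i$ is $\Lambda:=H(H+\tau\mathbf I)^{-1}$. This normalization is the one behind ridge leverage scores [22].

**Lemma 4:** For all weights, the $F$ matrices $D_2^{1/2}S_fD_3^{1/2}$ are linearly independent. For every $\tau_0>0$, there are weights and a number $\tau\ge\tau_0$ such that

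1. the combined family $\{Q_f\}\cup\{R_i\}$ is flat;
2. $\operatorname{rank}(P_j-D_j)\le k$ for $j=2,3$;
3. $\operatorname{tr}\Lambda\le m$, with equality if $\tau>\tau_0$.

*Proof:* Let $\Xi$ be the Gram matrix of $\{D_2^{1/2}S_fD_3^{1/2}\}$. We minimize

$$\psi=\log\det\Xi+\log\det(\mathbf I+H/\tau)+m\log\tau-\sqrt F\,\log(\det D_2\det D_3)$$

over weights and $\tau\ge\tau_0$.

Working in the range of $P_j$, let $D_j^\circ$ be the Schur complement of $D_j$ onto the $F$ new coordinates. Then $D_j\succeq\operatorname{diag}(0,D_j^\circ)$, and $\det D_j^\circ\ge\det D_j$ because $D_j\preceq\mathbf I$. The first inequality gives $\Xi\succeq\xi^2D_2^\circ*D_3^\circ\succ0$, which proves independence. With (F4) we obtain

$$\psi\ge2F\log\xi+m\log\tau-(\sqrt F-1)\log(\det D_2\det D_3).$$

The sublevel sets of the continuous function $\psi$ are thus compact, and a minimizer exists. Since $\partial\psi/\partial\tau=(m-\operatorname{tr}\Lambda)/\tau$, it satisfies property 3.

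Now replace $D_2$ by $D_2^{1/2}(\mathbf I+x\Delta)D_2^{1/2}$, where $\Delta$ is symmetric and supported on the range of $P_2$. At $x=0$, the derivative of $\log\det\Xi$ is $\sum_f\langle Q_f,\Delta Q_f\rangle$. The derivative of $u^THu$ is $\langle\rho(u),\Delta\rho(u)\rangle$, because the residual is orthogonal to any change in the fitted element of the span. Thus

$$\frac{d\psi}{dx}\Big|_{x=0}=\operatorname{tr}\big(\Delta(\Sigma-\sqrt F\,\mathbf I)\big),\qquad\Sigma:=\sum_fQ_fQ_f^T+\sum_iR_iR_i^T .$$

Every $\Delta\preceq0$ is feasible for small $x>0$, so $\Sigma\preceq\sqrt F\,\mathbf I$. The projector $\Delta$ onto the range of $P_2-D_2$ is also feasible, so

$$\sqrt F\operatorname{rank}(P_2-D_2)\le\operatorname{tr}\Sigma=F+\operatorname{tr}\Lambda\le2F .$$

The same argument applies to $D_3$. This proves properties 1 and 2. ■

These tools allow us to undo the compression of one mode.

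**Lemma 5:** For every fixed $\mathcal Z$, with probability at least $1-20e^{-L}$ over $U$, all integers $0\le s_2,s_3\le F$ satisfy

$$e(\mathcal Z;\,2m/\varepsilon,\,s_2+k,\,s_3+k)\le(1+20\varepsilon)\,e\big(\mathcal Z[U^T,\mathbf I,\mathbf I];\,2k,\,s_2,\,s_3\big).$$

*Proof:* Pad $\mathcal Z$ with zeros as above. Apply Lemma 3 with $\Omega_2,\Omega_3$ standard Gaussian, independent of each other and of $U$. By Fubini's theorem and Markov's inequality, all $U$ outside a set of probability $20e^{-L}$ have the following property: with probability at least $0.9$ over $(\Omega_2,\Omega_3)$, inequality (2) holds for all admissible $\theta$ and all $P$. Fix such a $U$.

Take any model tensor $\mathcal G[\tilde A,B,C]$ and projectors $P_1,P_2,P_3$ allowed on the right-hand side, and let $\eta$ be the resulting squared error. Shrinking the range of $P_1$ cannot increase $\eta$, so assume that its corank is exactly $2k$. Let $u_1,\dots,u_{L-2k}$ be the images under $U$ of an orthonormal basis of that range.

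Fix $\eta'>\eta$. For small enough $\xi$, the coefficients supplied by $\tilde A$ give matrices $T_l\in\operatorname{span}\{S_f\}$ with

$$\sum_l\|P_2(\mathcal Z(u_l)-T_l)P_3\|^2\le\eta'. \tag{3}$$

Fix $\tau_0>0$, and take $D_2,D_3,\tau$ from Lemma 4. We claim that

$$\tau m\le\max\Big(\tau_0m,\ \frac{1+\varepsilon}{1-12\varepsilon}\,\eta'\Big). \tag{4}$$

To prove it, we may assume $\tau>\tau_0$, so that $\sum_i\|R_i\|^2=\operatorname{tr}\Lambda=m$.

*Step 1: choosing the second compression.* We have $\operatorname{rank}(\mathbf I-D_j)\le s_j+k\le2F$. Couple $(G_j,\Omega_j)$ by Lemma 2 with $p=2F$, independently for $j=2,3$, and define $\Phi$ as in Lemma 1. With positive probability, all of the following hold.

- (a) Inequality (2) holds for all admissible $\theta$ and all $P$, and $D_j^{1/2}G_j=\Omega_j\Gamma_j$ for some $\Gamma_j$, $j=2,3$.
- (b) $\|\Phi S\|^2\ge\|S\|^2/4$ on $\operatorname{span}\{Q_f\}$.
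- (c) $\sum_E\sum_i\big(\langle\Phi E,\Phi R_i\rangle-\langle E,R_i\rangle\big)^2\le\varepsilon m$, where $E$ ranges over $\{Q_f\}\cup\{R_{i'}\}$.
- (d) $\sum_i\|\Phi R_i\|^2\ge(1-\varepsilon)m$.
- (e) $\sum_l\big\|\Phi\big(D_2^{1/2}(\mathcal Z(u_l)-T_l)D_3^{1/2}\big)\big\|^2\le(1+\varepsilon)\eta'$.

Indeed, (a) fails with probability at most $0.11$, and (b) with probability at most $0.03$. By Lemma 1(i) and flatness, the left side of (c) has mean at most $(4\sqrt F/t+8F/t^2)m\le\varepsilon m/100$, so (c) fails with probability at most $0.01$.

Lemma 1(i) also shows that $\|\Phi S\|^2$ has standard deviation at most $\sqrt{8/t}$ times its mean. By the triangle inequality, so does any sum of such terms. By Chebyshev's inequality and (3), each of (d) and (e) fails with probability at most $8/(t\varepsilon^2)\le0.01$. Fix an outcome satisfying (a)–(e).

*Step 2: the second compression retains the residual.* Let $\Pi$ project onto $\operatorname{span}\{\Phi Q_f\}$, and define $\hat H$ by $u^T\hat Hu=\|(\mathbf I-\Pi)\Phi\rho(u)\|^2$. Equivalently, $u^T\hat Hu$ is the squared distance of $\Phi(D_2^{1/2}\mathcal Z(u)D_3^{1/2})$ from that span.

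The matrices $\Phi(D_2^{1/2}S_fD_3^{1/2})$ have the form required of $\hat S_f$, and they are independent by (b). By (a), after absorbing a scalar into $\Gamma_2$, we have

$$H_\theta=(\varepsilon/\tau)\hat H\quad\text{for an admissible }\theta .$$

Put $\hat\Lambda=(H+\tau\mathbf I)^{-1/2}\hat H(H+\tau\mathbf I)^{-1/2}$. This is the Gram matrix of $\{(\mathbf I-\Pi)\Phi R_i\}$. Since $\langle Q_f,R_i\rangle=0$, (b) and (c) give

$$\sum_i\|\Pi\Phi R_i\|^2\le4\sum_{f,i}\langle\Phi Q_f,\Phi R_i\rangle^2\le4\varepsilon m .$$

Together with (d), this yields $\operatorname{tr}\hat\Lambda\ge(1-5\varepsilon)m$. Moreover, $\hat\Lambda$ is dominated by the Gram matrix of $\{\Phi R_i\}$, so (c) gives $\|\hat\Lambda\|\le\|\Lambda\|+\sqrt{\varepsilon m}\le2\sqrt m$.

We have $\varepsilon\hat\Lambda=\Psi H_\theta\Psi$, where $\Psi=\tau^{1/2}(H+\tau\mathbf I)^{-1/2}$ is a contraction. The ordered eigenvalues of $H_\theta$ therefore dominate those of $\varepsilon\hat\Lambda$. The function $x/(1+x)$ is increasing and at least $x-x^2$ for $x\ge0$, so

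$$\operatorname{tr}\Lambda_\theta\ge\varepsilon\operatorname{tr}\hat\Lambda-\varepsilon^2\|\hat\Lambda\|^2\ge\varepsilon(1-9\varepsilon)m .$$

Using (2), then $\Lambda_\theta\preceq H_\theta$, and then (e), we obtain

$$\varepsilon(1-12\varepsilon)m\le\operatorname{tr}(P_1U^T\Lambda_\theta U)\le\frac\varepsilon\tau\sum_lu_l^T\hat Hu_l\le\frac\varepsilon\tau(1+\varepsilon)\eta' .$$

This proves (4).

*Step 3: constructing the uncompressed fit.* Let $P_1'$ project onto the eigenvectors of $H$ with eigenvalue at most $\varepsilon\tau$. Every other eigenvalue contributes at least $\varepsilon/2$ to $\operatorname{tr}\Lambda\le m$, so $P_1'$ has corank at most $2m/\varepsilon$. Also,

$$\operatorname{tr}(P_1'H)\le(1+\varepsilon)\tau\operatorname{tr}\Lambda\le(1+\varepsilon)\tau m .$$

Least squares coefficients are linear in the data. Hence there is an $I\times F$ matrix $A$ such that

$$\rho(u)=D_2^{1/2}\Big(\mathcal Z(u)-\sum_f(A^Tu)_fS_f\Big)D_3^{1/2}.$$

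For $j=2,3$, let $P_j'$ project onto those vectors in the range of the original, unpadded $P_j$ that are fixed by $D_j$. In the unpadded space it has corank at most $s_j+k$. It satisfies $P_j'\preceq D_j$ and annihilates the new coordinates. Consequently

$$\big\|(\mathcal Z-\mathcal G[A,B,C])[P_1',P_2',P_3']\big\|^2\le\operatorname{tr}(P_1'H)\le(1+\varepsilon)\tau m .$$

Insert (4), and let $\tau_0\downarrow0$ and $\eta'\downarrow\eta$. The left-hand side of the lemma is at most $(1+\varepsilon)^2\eta/(1-12\varepsilon)\le(1+20\varepsilon)\eta$. Taking the infimum over the initial fit completes the proof. ■

It remains to combine the three modes.

*Proof of Theorem 1:* We use Lemma 5 with $\varepsilon'=\varepsilon/100$ in place of $\varepsilon$, and with $m=\varepsilon's/4$. For large $c_0$, condition (1) holds for each of $L,M,N$, and $2k\le s/2$. Put $\kappa=1+\varepsilon/5$.

Apply the lemma in mode 1 conditionally on $V,W$, then in mode 2 conditionally on $W$, and then in mode 3. This gives

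$$\begin{aligned}
e(\mathcal X[\mathbf I,V^T,W^T];\ s/2,\ k,\ k)&\le\kappa\,e(\mathcal Y),\\
e(\mathcal X[\mathbf I,\mathbf I,W^T];\ s/2+k,\ s/2,\ 2k)&\le\kappa^2e(\mathcal Y),\\
e(\mathcal X;\ s/2+2k,\ s/2+k,\ s/2)&\le\kappa^3e(\mathcal Y).
\end{aligned}$$

Before each step, at most $2k$ directions have been discarded in the mode being restored, and at most $F$ in the others, as the lemma requires. Since $\kappa^3\le1/(1-\varepsilon)$, the lower bound follows.

For the upper bound, note first that $e(\mathcal X)=0$ implies $e(\mathcal Y)=0$. Otherwise, fix a model tensor $\mathcal T$ with $\|\mathcal X-\mathcal T\|^2\le(1+\varepsilon/10)e(\mathcal X)$. Its compression is again a model tensor. Compressing one mode of a fixed tensor to length $L$ multiplies its squared norm by a convex combination of $\chi_L^2/L$ variables. By Jensen's inequality and the Chernoff bound, this factor exceeds $1+\varepsilon/10$ with probability at most $e^{-\varepsilon^2L/800}$. Apply this three times to $\mathcal X-\mathcal T$, and use $(1+\varepsilon/10)^4\le1+\varepsilon$.

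The total failure probability is at most $63\exp(-\varepsilon^2\min(L,M,N)/800)\le e^{-\sqrt F}$. ■

**Remark 1:** The guarantee is relative, so it covers the noiseless case. On the event of Theorem 1, if $\mathcal Y$ has rank at most $F$, then $\mathcal X$ is a limit of tensors of the form "rank at most $F$, plus $s$ slabs per mode". The proof also lifts any fit, optimal or not. It replaces one loading matrix at a time by a weighted linear least squares solution, keeping the other two.

**Remark 2:** Exceptional slabs are necessary. Consider PARAFAC with $L=M=N\le F$, and put $r=\lfloor F/L\rfloor$. Let $\mathcal X$ be $r\times rn\times rn$, with its $i$-th slab equal to the identity on the $i$-th diagonal $n\times n$ block and zero elsewhere. Then $\mathcal Y$ has rank at most $rL\le F$, so $e(\mathcal Y)=0$. However, for every unit vector $u$, the matrix $\mathcal X(u)$ has squared norm $n$ and spectral norm at most one. Hence $e(\mathcal X;s,s,s)\ge n-2s-F$ whenever $s<r$, and this is positive for large $n$.

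The energy in this example sits in a few directions of one mode. When that does not happen, the slabs can be removed from the statement.

**Theorem 2:** Let $0<\varepsilon<1$ and $\mu\ge1$, and suppose that $\|\mathcal X_{(j)}\|_2^2\le\mu\|\mathcal X\|^2/F$ for $j=1,2,3$. If, for a large enough constant $c$,

$$F\ge c\,\mu^2\varepsilon^{-10}\log^2F\qquad\text{and}\qquad\min(L,M,N)\ge c\,\mu\,\varepsilon^{-6}\sqrt F\log^2F,$$

then $|e(\mathcal Y)-e(\mathcal X)|\le\varepsilon\|\mathcal X\|^2$ with probability at least $1-e^{-\sqrt F}$.

*Proof:* Put $s=\lfloor\varepsilon F/(6\mu)\rfloor$. For a model tensor $\mathcal T$ and projectors of corank at most $s$, the tensor $\mathcal T[P_1,P_2,P_3]$ is again a model tensor, and

$$\|\mathcal X-\mathcal T[P_1,P_2,P_3]\|^2=\|(\mathcal X-\mathcal T)[P_1,P_2,P_3]\|^2+\|\mathcal X-\mathcal X[P_1,P_2,P_3]\|^2 .$$

The last term is at most $s\sum_j\|\mathcal X_{(j)}\|_2^2\le\varepsilon\|\mathcal X\|^2/2$. Hence $e(\mathcal X)\le e(\mathcal X;s,s,s)+\varepsilon\|\mathcal X\|^2/2$. Apply Theorem 1 with $\varepsilon/2$, and use $e(\mathcal X;s,s,s)\le e(\mathcal X)\le\|\mathcal X\|^2$. ■

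Our last result shows that no other linear compression improves the exponent $3/2$ for PARAFAC fitting in the compressed domain.

**Theorem 3:** Let $\mathbf S:\mathbb R^{I\times J\times K}\to\mathbb R^d$ be any linear map with $d\le\lfloor F/2\rfloor^{3/2}$. For every $\mathcal X$, there is a tensor $\mathcal T$ of rank at most $F$ with $\mathbf S\mathcal T=\mathbf S\mathcal X$.

*Proof:* Put $r=\lfloor F/2\rfloor$, and let $\phi(A,B,C)$ be the PARAFAC tensor with $r$-column loadings $A,B,C$. We may assume that $\mathbf S$ is onto. It suffices to find a point at which $\mathbf S\phi$ has a surjective differential. The image of $\mathbf S\phi$ then contains an open ball. Taking differences, the image of the tensors of rank at most $2r$ contains a neighborhood of zero. That image is a cone, so it is all of $\mathbb R^d$.

Suppose first that $\mathbf S$ reads a set $\mathsf E$ of $d$ entries. We show by induction on $d$ that the Jacobian has full row rank for generic loadings, using the vertex removal argument familiar from rigidity theory. For $d\ge1$, some coordinate slab meets $\mathsf E$ in at least one and at most $r$ entries. Otherwise fewer than $d/r$ indices would occur in each mode, giving $d<(d/r)^3$ and contradicting $d\le r^{3/2}$.

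Say this is slab $i$ of mode 1. The variables $A(i,:)$ affect only entries in that slab. The corresponding Jacobian block has entries $B(j,f)C(j',f)$, with rows indexed by the pairs $(j,j')$ for which $(i,j,j')\in\mathsf E$. Assign a separate column $f$ to each such pair, and take $B(:,f)=\mathbf e_j$ and $C(:,f)=\mathbf e_{j'}$. The block then has full row rank, and so it does generically. The remaining rows are generically independent by induction. The Jacobian is block triangular, so the claim follows.

For general $\mathbf S$, give position $(i,j,j')$ the weight $w=(iJ+j)K+j'$. These weights are distinct. After row operations, the rows of $\mathbf S$ have distinct nonzero positions of largest weight, each with coefficient one. Let $\mathsf E$ be the set of these positions and $w_1,\dots,w_d$ their weights.

Let $\Delta_x$ multiply each tensor entry by $x^w$. It acts by diagonal scalings of the three modes, so it amounts to an invertible change of the loadings. As $x\to\infty$, the map $\operatorname{diag}(x^{-w_1},\dots,x^{-w_d})\,\mathbf S\Delta_x$ converges to the map that reads $\mathsf E$. Surjectivity of a differential is an open condition, so $\mathbf S\Delta_x\phi$ has a surjective differential somewhere for large $x$. The same then holds for $\mathbf S\phi$. ■

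**Remark 3:** Let $\mathcal X$ be the unit diagonal tensor of side $8F$. It satisfies the spectral hypothesis of Theorem 2 with $\mu=1$. For $s\le F$, it has $e(\mathcal X;s,s,s)\ge8F-3s-F\ge\|\mathcal X\|^2/2$. By Theorem 3, the conclusions of Theorems 1 and 2, with $\varepsilon<1/2$, fail for every linear compression to at most $\lfloor F/2\rfloor^{3/2}$ numbers.

The structure of the compression also matters. If $F\le JK$, the tensors of rank at most $F$ contain a subspace of dimension $IF$. An unstructured Gaussian map with up to $IF$ rows therefore almost surely gives an exact rank-$F$ fit to all data. The multi-way bound does not depend on the size of the tensor.

## IV. Discussion

Identifiability theory permits compression to side about $\sqrt F$ when the data are known to have rank $F$ and full column rank loadings. Theorems 1 and 2 show that nearly the same side suffices to assess the fit of the model on arbitrary data, subject to the stated slab allowance or spectral condition. For fixed accuracy, and fixed $\gamma$ or $\mu$, storage falls from order $F^3$ to $O(F^{3/2}\log^6F)$. The number of unknowns in the compressed fitting problem falls from order $F^2$ to $O(F^{3/2}\log^2F)$. Since the compression is linear, it can be formed in one pass over the data.

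These results concern fitting errors. They do not provide an efficient PARAFAC algorithm, and the lifting in Lemma 5 uses more of $\mathcal X$ than $\mathcal Y$ alone. Recovering the loadings from $\mathcal Y$ still requires further structure, such as the sparsity used in [1]. We have not optimized the constants or the powers of $\varepsilon$, so the bounds are asymptotic rather than design rules.

Two questions remain open. For $L$ between $\sqrt F$ and $F$, and up to logarithms, Theorem 1 uses $F^{3/2}/L$ exceptional slabs, while Remark 2 shows only that $F/L$ are needed. We do not know the correct order. We have also treated only three modes. For $\delta$ modes, parameter counting suggests side $F^{1/(\delta-1)}$, but our reweighting acts on single modes and does not establish this.
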